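# Diverse Neighbors Can Teach Almost Nothing about a Changing State

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Dasaratha, Golub, and Hak, Bayesian agents track a Gaussian AR(1) state, and diverse signal precisions support nearly perfect aggregation in stochastic block models. We show that diversity can also fail almost completely. Fix any persistence $0<|\rho|<1$ and any finite set of at least two relative precisions. Let memory last one period, and let individual signals be sufficiently weak. We construct directed networks with arbitrarily large, diverse neighborhoods on which social information removes almost none of the variance of the state. In a hierarchy of any depth, where only the top layer need have small neighborhoods, this happens to every agent in every stationary linear equilibrium. In a ring, where all neighborhoods are large, it happens in one equilibrium, while another aggregates nearly perfectly. Precisions may be assigned at random. The failure comes from agents' optimal use of their own predecessors' actions.

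## 1. Introduction

People who follow changing conditions, such as demand for a product, rely on the recent decisions of colleagues. Those decisions mix fresh news with what the colleagues had heard earlier, and an observer would like to pull the two apart. Dasaratha, Golub, and Hak (2023), henceforth DGH, found a way to do so. Colleagues with different signal precisions mix the two in different proportions, so comparing them isolates the news. DGH prove that, in large stochastic block models with such *signal diversity*, some equilibrium has aggregation error of order $1/n$.

Does this guarantee extend to other networks with large, diverse neighborhoods, and to all their equilibria? One might expect so, especially when precisions are assigned at random and so are unrelated to network position. We show that it does not, and that the failure can be nearly as severe as possible. Throughout, memory lasts one period, links are directed, and equilibria are stationary and linear. The negative results require individual signals to be weak, but the population may be arbitrarily large given their strength.

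We study an organization divided into departments. Each has a fixed number of *leaders*, seen only inside the department, and any number of *members*, seen by the next department. Each member also sees what her predecessor in the same job did. We make three contributions.

The *first* is a lower bound for hierarchies, in which the departments form a chain. If each department's leaders have a mix of precisions, then in every equilibrium every agent's aggregation error is within $\varepsilon$ of the unconditional variance of the state. This holds for any number of departments, any numbers of members, and any assignment of precisions to members. Poor learning at the top is reproduced indefinitely by layers that satisfy signal diversity.

The *second* is to dispense with the top. When enough departments form a ring, everyone can have a large, diverse neighborhood, and there is still an equilibrium with the same lower bound. A large ring also has an equilibrium with error of order $1/n$. As the state becomes more persistent, the welfare ratio between the two can be made arbitrarily large.

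The *third* is to identify the links responsible. If members cannot see their own predecessors, every equilibrium aggregates well, apart from the top department of a hierarchy. One additional observation per member can therefore undo nearly all social learning.

**An example.** The following informal calculation shows the mechanism. Take a department whose agents share an estimate $x_t$ of the current state $\theta_t$. An agent of type $\alpha\in\{A,B\}$ puts weight $w_\alpha$ on her private signal. If she used nothing else, the average action of her type would be

$$x_t+w_\alpha(\theta_t-x_t).$$

Two such averages reveal $\theta_t$. This is the DGH argument.

Now let a member look at her predecessor's action. To extract its private content she subtracts the leaders' average action, obtaining

$$(w_\alpha-\bar w)(\theta_{t-1}-x_{t-1})+\text{predecessor's signal noise}-\chi_{t-1}.$$

Here $\bar w$ is the leaders' average weight on their signals and $\chi$ is their average signal noise. A high value is good news if $w_\alpha>\bar w$ and bad news if $w_\alpha<\bar w$. So the two types give it different weights $c_A\neq c_B$, and their average actions acquire different multiples of $\chi_{t-1}$.

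An outsider who compares the types now picks up this noise, which no number of members averages away. With $k$ leaders, the comparison is worth on the order of $k$ private signals. The outsider remains poorly informed, so she too consults her predecessor, and the problem passes to the next department.

**Outline.** Section 2 recalls the model. Section 3 states the lower bounds, and Section 4 compares them with good outcomes. Sections 5 and 6 discuss earlier work and the limits of the results. Proofs are in the appendices.

## 2. Model

**State of the world.** For $t\in\mathbb Z$, let $\theta_{t+1}=\rho\theta_t+\nu_{t+1}$, with independent standard normal innovations and $0<|\rho|<1$. The state has variance $\sigma_\theta^2=1/(1-\rho^2)$.

**Information and observations.** Each of finitely many nodes $i$ has a neighborhood $N_i$, which may contain $i$, as DGH allow. Agent $(i,t)$ sees the actions $a_{j,t-1}$ for $j\in N_i$. She also sees $s_{i,t}=\theta_t+\eta_{i,t}$, where the errors are independent centered normals with precision $\tau_i>0$. The network and the precisions are common knowledge.

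**Preferences and best responses.** Each agent minimizes her *loss* $\mathbb E(a_{i,t}-\theta_t)^2$. Her *social signal* $r_{i,t}$ is the linear combination of observed actions that best estimates $\theta_{t-1}$. Her *aggregation error* is $\kappa_i^2=\mathbb E(r_{i,t}-\theta_{t-1})^2$. She plays

$$a_{i,t}=w_is_{i,t}+(1-w_i)\rho r_{i,t},\qquad w_i=\frac{\tau_iU_i}{1+\tau_iU_i},\qquad U_i=1+\rho^2\kappa_i^2. \tag{2.1}$$

DGH use a diffuse prior, under which the coefficients in $r_{i,t}$ sum to one. Under the stationary prior they are unrestricted. That amounts to adding to every neighborhood a node $0$ whose action is always zero. All our results hold under either convention.

**Equilibrium.** Best responses map the covariance matrix $V$ of action errors in one period to the matrix $\Phi(V)$ for the next. An *equilibrium* is a fixed point of $\Phi$, together with its weights. One always exists (DGH, Proposition 1; see also Appendix A).

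## 3. How bad can aggregation be when signals are diverse?

### A benchmark upper bound

**Fact 1.** If $i\in N_i$, then $\kappa_i^2\le V_{ii}\le\sigma_\theta^2$ in every equilibrium.

Indeed, copying one's predecessor gives $\kappa_i^2\le V_{ii}$, and $V_{ii}\le U_i=1+\rho^2\kappa_i^2$. The bound $\sigma_\theta^2$ is the error of someone who observes nothing and guesses zero. Our networks come arbitrarily close to it.

### 3.1. Departments, hierarchies, and rings

There are $L$ departments, each with $k$ leaders and any number of members. The links are as follows.

- Everyone in department $\ell$ observes the leaders of department $\ell$ and the members of department $\ell-1$.
- Each member also observes her own node.

In a *hierarchy*, department $1$ observes no other department. In a *ring*, it observes the members of department $L$.

Fix a finite set $\mathcal A\subset(0,1]$ of $K\ge2$ *types*. A node of type $\alpha$ has precision $\tau\alpha$, where $\tau$ is a common scale. Fix also $p\in(0,1/2]$.

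**Definition 1.** Leadership is *$p$-mixed* if, in each department, there are two different types each held by at least $pk$ leaders.

### 3.2. Failure in every equilibrium

**Theorem 1.** For every $\varepsilon>0$ there are $\delta,\tau_0>0$, depending only on $\rho,\mathcal A,p,\varepsilon$, with the following property. Let $\tau\le\tau_0$ and $k=\lceil\delta/\tau\rceil$. On every hierarchy with $p$-mixed leadership, every equilibrium satisfies

$$\kappa_i^2\ge\sigma_\theta^2-\varepsilon\qquad\text{for all } i.$$

The number of leaders does not depend on the population, and nothing is assumed about the members. For example, let department sizes double at each level, with all types equally represented. For fixed $d$ and $R$, the share of nodes within $R$ steps of a node with fewer than $d$ neighbors vanishes as $L$ grows. Yet no one learns appreciably.

### 3.3. Failure when every neighborhood is large

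**Theorem 2.** The constants in Theorem 1 can be chosen so that, for the same $\tau$ and $k$, every ring of $L\ge k$ departments with $p$-mixed leadership has an equilibrium with $\kappa_i^2\ge\sigma_\theta^2-\varepsilon$ for all $i$.

With $n$ members per department, all in-degrees and out-degrees equal $n+k$ or $n+k+1$. The members form a stochastic block model with link probabilities $0$ and $1$, together with self-links. The ring adds only $kL$ nodes to it, however large $n$ is.

### 3.4. Discussion of the proofs

Suppose a department is poorly informed. We show that the coefficient $c$ with which a member's action depends on her predecessor's approximately solves

$$\frac{c(1-\rho c)}{1-c^2}=\rho\Big(1-\frac{\bar\tau}{\tau_j}\Big),$$

where $\bar\tau$ is the harmonic mean of the leaders' precisions. The left side is strictly increasing, so different types choose different coefficients. The average action of type $\alpha$ then contains the noise $-\sum_{h\ge1}c_\alpha^h\chi_{t-h}$.

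Geometric sequences with distinct ratios are linearly independent. Hence no contrast among the types removes this noise, whatever the number of types. This bounds the weights the next department can use, and with them its response to recent innovations. Induction gives Theorem 1. For Theorem 2 we constrain best responses, take a fixed point, and show that the constraints are inactive.

## 4. The importance of observing one's predecessor

In this section suppose that every department has at least $n_0$ members of each type.

**Proposition 1.** Delete the members' self-links. In every equilibrium, every agent who observes another department has

$$\kappa_i^2\le\frac{\alpha+\alpha'}{\tau(\alpha-\alpha')^2\,n_0}$$

for any two distinct types $\alpha,\alpha'$.

**Proposition 2.** Keep the self-links, and fix $\rho,\mathcal A,\tau$. There is a $C$ such that, for all large $n_0$, every ring with $L\ge2$ has an equilibrium with $\kappa_i^2\le C/n_0$ for all $i$.

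In the good equilibrium, agents already know last period's state almost exactly. They nearly ignore their predecessors, and this keeps their own actions easy to interpret. Both propositions adapt the argument behind DGH's Theorem 1, and are proved in Appendix C.

**Corollary 1.** Draw types independently from a fixed distribution with support $\mathcal A$, and let $\varepsilon>0$. For all small enough $\tau$ there are $k$ and $C$ such that the following holds for all large $n$. With probability at least $1-\varepsilon$, the ring of $k$ departments with $k$ leaders and $n$ members each has

1. an equilibrium in which every loss is at most $1+C/n$, and
2. an equilibrium in which every loss is at least $\sigma_\theta^2-\varepsilon$.

*Proof.* Let $p$ be half the smallest type probability, and take $k$ from Theorem 2. By Hoeffding's inequality, leadership fails to be $p$-mixed with probability at most $2ke^{-2p^2k}$, which vanishes as $\tau\to0$. With probability tending to one as $n$ grows, we may take $n_0=\lfloor pn\rfloor$. Apply Proposition 2 and Theorem 2, using $\kappa_i^2\le V_{ii}\le1+\rho^2\kappa_i^2$. ∎

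In particular, equilibrium need not be unique, a question DGH leave open. Since $\sigma_\theta^2\to\infty$ as $|\rho|\to1$, no constant bounds the welfare ratio between equilibria of the same environment.

## 5. Related literature

The closest work is DGH. Their lower bounds for Bayesian agents (Proposition 2, Theorem 2, and Corollary 2) assume identical precisions. Ours allow any finite set of relative precisions, and they match Fact 1 up to $\varepsilon$. We borrow from DGH the fixed-point approach to covariances and the comparison of type averages. They also report examples in which removing links helps everyone. Theorem 1 and Proposition 1 show that this effect can span almost the whole range of possible errors.

Frongillo, Schoenebeck, and Tamuz (2011) studied minimum-variance updating about a random walk, with a self-link at every node. On the complete network they prove convergence to a unique steady state. They also show that remembering one additional number yields perfect learning there. In our networks, an additional observation of one's own past is what does the damage.

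The idea that an unobserved common source limits the value of many neighbors is due to earlier work. Dasaratha and He (2026) quantify it in sequential learning with a fixed state and identically distributed signals, building on the analysis of anti-imitation by Eyster and Rabin (2014). What is new here is that the common source enters different types' actions differently, as a result of optimization. It thereby defeats the diversity that would otherwise remove it. Small, widely observed groups also obstruct learning in Bala and Goyal (1998) and Golub and Jackson (2010), where agents are not fully Bayesian.

## 6. Discussion

The results limit extensions of DGH's Theorem 1 without contradicting it. Their blocks each hold a fixed share of the population, whereas the leaders' share vanishes. We do not determine whether their exact block models have bad equilibria.

Theorem 2 is an existence result. We do not prove that its equilibrium is stable under repeated best responses, or that it is reached from a starting date. Theorem 1 needs no selection among stationary linear equilibria. We make no claim about longer memory, undirected networks, or precise signals.

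For the design of organizations, the lesson is that hiring people with different information is not enough. An observer also needs them to use their social information in the same way. Differences in signal quality can by themselves give them a reason not to.

## Appendix A. Equilibria as vectors

Since $\Phi$ depends on $\rho$ only through $\rho^2$, assume $\rho>0$. Work in the closed span of the shocks dated $0$ or earlier, with covariance as the inner product. Variables without a time subscript are dated $0$. The lag operator $S$ is an isometry whose range is orthogonal to the date-$0$ shocks.

Put $e_i=a_i-\theta$, $\xi_i=r_i-S\theta$, and $q_i=1-w_i$. A best response makes $\xi_i$ the shortest vector in the affine hull of $\{Se_j:j\in N_i\}$, and

$$e_i=q_i(\rho\xi_i-\nu)+w_i\eta_i,\qquad\|e_i\|^2=q_iU_i=w_i/\tau_i. \tag{A.1}$$

Write $\omega_i=w_i^2/\tau_i$ for the variance of $w_i\eta_i$.

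Let $D$ be diagonal with entries $\tau_i/(1+\tau_i)^2$. Let $\mathcal K$ be the compact convex set of matrices $V\succeq D$ with $V_{ii}\le1/\tau_i$. If node $0$ is present, set $D_{00}=0$ and require $V_{00}=\sigma_\theta^2$. Since $U_i\ge1$, any rule of the form (2.1) maps $\mathcal K$ into itself. On $\mathcal K$, each agent's objective is strictly convex over her feasible weights, so best responses are unique and continuous. Brouwer's theorem gives an equilibrium.

Let $W_{ij}$ be the weight in $a_{i,t}$ on $\rho a_{j,t-1}$. At any fixed point, $V\succeq\rho^2WVW^\top+D$. A left eigenvector of $\rho W$ with eigenvalue of modulus at least one would therefore be supported on node $0$, where the eigenvalue is $\rho$. So $\rho W$ has spectral radius below one, and the errors are given by a convergent series in $\rho WS$. In particular, $e_i$ involves $S^h\eta_j$ only if there is a walk of length $h$ from $i$ to $j$.

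## Appendix B. Proofs of Theorems 1 and 2

### B.1. Notation and key notions

Constants in $C$, $O(\cdot)$, and $\asymp$ depend only on $\rho,\mathcal A,p$. Step 2 fixes one such constant $\bar c<1$. We then choose $\varepsilon$ small, which only strengthens the theorems, then $\delta$ small, and finally $\tau_0$.

The notation $O_\delta$ allows dependence on $\delta$ and on a fixed lag. The notation $o(\cdot)$ refers to $\tau\to0$ with $\varepsilon,\delta$ fixed. All estimates are uniform over networks and fixed points. We treat two cases together.

**Case H** is an arbitrary equilibrium of a hierarchy.

**Case R** is a fixed point of the following modified map on a ring with $L\ge k$.

1. The next department sees member $j$'s action with independent noise $\sqrt\lambda\,\zeta_j$, where $\zeta_j$ is standard normal and the same for all observers. The variance $\lambda\in[0,\infty]$ is a continuous function of the smallest leader's loss $\min_lV_{ll}$. It is infinite exactly when that loss is at most $\sigma_\theta^2-\rho^2\varepsilon$, and zero when that loss is at least $\sigma_\theta^2-\rho^2\varepsilon/2$.
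2. A member's social signal may put weight at most $\bar c/\rho$, in absolute value, on her own node. Otherwise agents optimize, and they use (2.1).

This map is continuous, including at $\lambda=\infty$: the weights on noisy observations are $O(1/\lambda)$ for a fixed network, so their noise contribution vanishes. It preserves the matrices in $\mathcal K$ that are invariant under permuting same-type members within a department. Take a fixed point with that symmetry. Appendix A applies to it.

Fix a department. Let $\Lambda$ be its leaders and $O$ the outside members it observes. We take $O$ to be empty at the top of a hierarchy or when $\lambda=\infty$. Counting walk lengths gives:

> **(I)** Errors of nodes in $O$ are orthogonal to the department's signal errors, and the leaders' errors are orthogonal to its members' signal errors. This holds at all lags in Case H, and at lags up to $L-2$ in Case R.

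Since $L\ge k\to\infty$ in Case R, (I) covers every fixed lag.

The leaders share $r,\xi,\kappa^2,U$. Put $u=\rho\xi-\nu$, so that $e_l=q_lu+w_l\eta_l$. Let $X$ be the space of combinations, with coefficients summing to zero, of the lagged errors that leaders observe, including any observation noise. Let $P$ be the orthogonal projection onto $X$, and let $T=(I-P)S$, a contraction.

Define the leaders' average error by

$$v=\Big(\sum_{l\in\Lambda}\omega_l^{-1}\Big)^{-1},\qquad e^*=\sum_{l\in\Lambda}\frac v{\omega_l}e_l=\bar qu+\chi,\qquad\bar w=1-\bar q.$$

Here $\chi$ is a combination of the $\eta_l$, with $\|\chi\|^2=v$ and $\langle\chi,w_l\eta_l\rangle=v$ for every $l$. Since $\xi=Te^*$, every vector $\psi$ satisfies

$$\langle\xi,T\psi\rangle=\langle\xi,S\psi\rangle=\langle e^*,\psi\rangle-\langle PSe^*,PS\psi\rangle. \tag{B.1}$$

We have $\kappa^2\le\|e^*\|^2\le U$, so $1\le U\le\sigma_\theta^2$. Hence

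$$w_l\asymp\omega_l\asymp\tau,\qquad v\asymp\tau^2/\delta,\qquad\bar w=\bar\tau U+o(\tau),$$

where $\bar\tau$ is the harmonic mean of the leaders' precisions.

Call the department *uninformed* if $\kappa^2\ge\sigma_\theta^2-\varepsilon$. In that event

$$\|PSe^*\|^2\le U-\kappa^2=(1-\rho^2)(\sigma_\theta^2-\kappa^2)\le\varepsilon. \tag{B.2}$$

### B.2. Proof strategy

Step 1 shows that an uninformed department cannot filter out $\chi$. Step 2 uses this to describe its members' actions. Step 3 bounds what an observer can extract from those actions. Step 4 closes the argument in each case.

### B.3. Carrying out the steps

#### Step 1: The leaders' average noise cannot be filtered

**Lemma 1.** In an uninformed department:

(a) Some unit vector $g\in\operatorname{span}\{S\eta_l:l\in\Lambda\}$ is orthogonal to $S\chi$ and has $\langle\xi,g\rangle\ge\sqrt\delta/C$.

(b) For each fixed $h\ge1$, both $\|PS^h\chi\|$ and $|\langle\xi,S^h\chi\rangle|$ are $O_\delta(v)$.

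(c) Fix $b<1$, possibly depending on $\delta$. Uniformly over $|c|\le b$,

$$(I-cT)^{-1}\chi=\sum_{h\ge0}c^hS^h\chi+o(\tau)$$

in norm. Moreover, $PS(I-cT)^{-1}\chi$ and its derivative in $c$ have norm $o(\tau)$.

*Proof.* (a) Form $\lceil pk\rceil$ disjoint pairs $(l,l')$ of leaders with $\tau_l>\tau_{l'}$. Since $\xi\perp S(e_l-e_{l'})$,

$$\langle\xi,S(w_l\eta_l-w_{l'}\eta_{l'})\rangle=(w_l-w_{l'})\langle\xi,Su\rangle.$$

The right side is at least $\tau/C$, because $\langle\xi,Su\rangle=\kappa^2+o(1)\ge1/2$. The vectors $S(w_l\eta_l-w_{l'}\eta_{l'})$ are orthogonal to one another and to $S\chi$, and have squared norm of order $\tau$. Let $g$ be their normalized sum.

(b) Let $x\in X$ have coefficient $x_l$ on $Se_l$. By (I),

$$\langle x,Sg\rangle=\rho\langle\xi,g\rangle\sum_lx_lq_l,$$

so $|\sum_lx_lq_l|=O_\delta(\|x\|)$. The coefficient of $S\eta_l$ in $x$ is $x_lw_l$. Thus $\sum_lx_l^2\omega_l\le\|x\|^2$, and Cauchy–Schwarz gives $|\sum_lx_lw_l|\le\sqrt{k\tau}\,\|x\|$. Adding the two bounds gives $|\sum_lx_l|=O_\delta(\|x\|)$. Again by (I),

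$$\langle x,S\chi\rangle=v\sum_lx_l,\qquad\langle x,S^h\chi\rangle=\rho\,\langle\xi,S^{h-1}\chi\rangle\sum_lx_lq_l\quad(h\ge2).$$

Meanwhile (B.1) and (B.2) give

$$|\langle\xi,S\chi\rangle|\le v+\|PS\chi\|,\qquad|\langle\xi,S^h\chi\rangle|\le|\langle\xi,S^{h-1}\chi\rangle|+\|PS^h\chi\|\quad(h\ge2).$$

Part (b) follows by induction on $h$.

(c) We have $T^h\chi-S^h\chi=T(T^{h-1}\chi-S^{h-1}\chi)-PS^h\chi$. So for fixed $h$, both $T^h\chi-S^h\chi$ and $PST^h\chi$ have norm $O_\delta(v)=o(\tau)$. For every $h$, their norms are at most $2\sqrt v=O_\delta(\tau)$. Apply dominated convergence to the power series in $c$ and to its derivative. ∎

#### Step 2: Different types pass on the noise differently

For a member $j$, let $\gamma_j$ be the weight on her own node in her social signal, and put $c_j=q_j\rho\gamma_j$.

**Lemma 2.** In an uninformed department:

(a) Every member has $|c_j|\le\bar c$ and $\|\xi_j-\xi\|=o(1)$. In Case R, the constraint on $\gamma_j$ is slack.

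(b) Members of the same type have the same $(c_j,w_j)$. The values of $c_j$ for different types are at least $1/C$ apart.

(c) Every member's action has the form

$$a_j=\rho\bar q\,r-\sum_{h\ge1}c_j^hS^h\chi+w_j\sum_{h\ge0}c_j^hS^h\eta_j+\Delta_j,\qquad\|\Delta_j\|\le C\tau.$$

In Case H, the vector $\Delta_j$ depends only on $j$'s type.

*Proof.* Write $y=e_j-e^*$, and drop the subscript from $c_j,w_j,q_j$. Given $\gamma_j$, optimizing the other weights gives $\xi_j=\xi+\gamma_jTy$. Hence

$$e_j=qu+cTy+w\eta_j.$$

Because $\gamma_j=0$ is feasible, $1\le U_j\le U$, and so $w\asymp\omega_j\asymp\tau$.

In Case H, the coefficient of $S^h\eta_j$ in $e_j$ is $wc^h$, so $|c|<1$. In Case R, $|c|\le\bar c$ by construction. Thus

$$y=Y+w(I-cT)^{-1}\eta_j,\qquad Y=(I-cT)^{-1}\big[(\bar w-w)u-\chi\big]. \tag{B.3}$$

By (I), the last term of $y$ equals $w\sum_hc^hS^h\eta_j$. This is exact in Case H, and holds up to $O(\bar c^{\,L-2})=o(\tau)$ in Case R.

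Apply (B.1) to $Y=(\bar w-w)u-\chi+cTY$. This gives

$$(1-\rho\bar qc)\langle\xi,TY\rangle=\bar q(\bar w-w)U-v-\langle PSe^*,PSY\rangle. \tag{B.4}$$

The derivative of $\|\xi_j\|^2$ in $\gamma_j$, with $Ty$ held fixed, has the sign of $F=q\rho\langle\xi,Ty\rangle+c\|Ty\|^2$. By (B.3) and (I),

$$F=q\rho\langle\xi,TY\rangle+c\|TY\|^2+\frac{c\,\omega_j}{1-c^2}, \tag{B.5}$$

exactly in Case H and up to $o(\tau)$ in Case R.

*Bounding $c$ in Case H.* Let $z=(I-cT)^{-1}\chi$. Since $\chi\perp Tz$, we have $\|z\|^2=v+c^2\|Tz\|^2$. Therefore

$$\|PSz\|^2=\|z\|^2-\|Tz\|^2\le v.$$

If $1-|c|\le\tau/\sqrt v$, this gives $\|PSz\|\le\tau/(1-|c|)$. Otherwise $|c|\le1-\sqrt\delta/C$, and Lemma 1(c) gives the same bound. Hence $\|PSY\|\le C\tau/(1-|c|)$ for all $|c|<1$.

Now $F=0$, so (B.2), (B.4), and (B.5) imply

$$\frac{|c|}{1-c^2}\le C+\frac{C\sqrt\varepsilon}{1-|c|}.$$

The constants so far do not involve $\bar c$. For small $\varepsilon$, this inequality forces $|c|\le\bar c$ for some $\bar c<1$ depending only on $\rho,\mathcal A,p$.

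Define

$$f(c)=\frac{c(1-\rho c)}{1-c^2},\qquad\text{so that}\qquad f'(c)=\frac{1-2\rho c+c^2}{(1-c^2)^2}\ge1-\rho^2.$$

Since $f(c)\to\pm\infty$ as $c\to\pm1$, we may enlarge $\bar c$ so that $|f(\pm\bar c)|\ge2+1/\min\mathcal A$. This fixes $\bar c$.

*Locating $c$ in both cases.* For $|c|\le\bar c$ we have $\|Y\|=O_\delta(\tau)$ and $\|y\|=O(\sqrt\tau)$. Hence $\|\xi_j-\xi\|=o(1)$ and $w=\tau_jU+o(\tau)$. Lemma 1(c) gives $\|PSY\|\le C\tau$. Substituting into (B.4) and (B.5),

$$\frac{(1-\rho\bar qc)F}{\tau_jU^2}=f(c)-\rho\Big(1-\frac{\bar\tau}{\tau_j}\Big)+O(\sqrt\varepsilon). \tag{B.6}$$

If the upper constraint on $\gamma_j$ were binding in Case R, we would have $F\le0$ and $c=\bar c+o(1)$. This contradicts (B.6). The lower constraint is slack for the same reason. So $F=0$ in both cases, and (a) follows. Since $f$ is Lipschitz on $[-\bar c,\bar c]$, equation (B.6) also separates different types when $\varepsilon$ is small.

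*Members of the same type agree.* In Case R this is the imposed symmetry. In Case H, optimality gives $\|e_j\|^2=\langle e_j,u\rangle$, so (A.1) becomes

$$w=\tau_j\big[(1-w)U+c\rho\langle\xi,TY\rangle\big].$$

Given $c$, this equation is linear in $w$. Its solution satisfies $w(c)=\tau_jU+O_\delta(\tau^2)$ and $w'(c)=O_\delta(\tau^2)$ on $[-\bar c,\bar c]$.

Substitute $w(c)$ into (B.4) and (B.5). The left side of (B.6) becomes a function of $c$ alone, the same for all members of a type. Its remainder term is a bounded multiple of

$$\frac{\bar w-w(c)}{\tau}\,\big\langle PSe^*,\,PS(I-cT)^{-1}u\big\rangle,$$

plus terms that are $o(1)$ together with their derivatives, by Lemma 1(c). By (B.2), the remainder has derivative $O(\sqrt\varepsilon)$. For small $\varepsilon$ the function is strictly increasing, and so has at most one zero. This proves (b).

Finally, $a_j=\rho\bar qr+\bar w\theta+\chi+y$. Part (c) follows from (B.3) and Lemma 1(c). ∎

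#### Step 3: Observers respond little to recent innovations

Let $b_i$ be the weight on node $i$ in the leaders' social signal $r$. Put

$$B=\rho\sum_{l\in\Lambda}b_lq_l,\qquad\phi_h=\frac{\langle r,S^h\nu\rangle}{\|r\|},$$

with $\phi_h=0$ if $r=0$. Note that $\phi_0=0$. Primes refer to the department containing $O$, and $\phi'_h=0$ if $O$ is empty.

**Lemma 3.** Suppose $|B|\le2$, and $O$ is empty or lies in an uninformed department. Then for all $h\ge1$,

$$|\phi_h|\le2|\phi_{h-1}|+C|\phi'_{h-1}|+C\sqrt\delta.$$

*Proof.* Assume $r\ne0$. Let $b_\alpha$ be the total weight on type $\alpha$ in $O$, and let $c_\alpha$ be that type's coefficient from Lemma 2. Put

$$M=\max_\alpha|b_\alpha|,\qquad m_h=\sum_\alpha b_\alpha c_\alpha^h,\qquad\beta=\rho\bar q'm_0.$$

Substitute the leaders' actions and Lemma 2(c) into $r$:

$$(I-BS)r=\beta Sr'-\sum_{h\ge1}m_hS^{h+1}\chi'+N+\Delta, \tag{B.7}$$

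where

$$N=\sum_{l\in\Lambda}b_lw_lS\eta_l+\sum_{i\in O}b_i\Big(w_i\sum_{h\ge0}c_i^hS^{h+1}\eta_i+\sqrt\lambda\,S\zeta_i\Big),$$

$$\Delta=\Big(\sum_{l\in\Lambda}b_lw_l\Big)S\theta+\sum_{i\in O}b_iS\Delta_i.$$

In Case H, read $\lambda=0$. The coefficients of $S\eta_l$, $S\eta_i$, and $S\zeta_i$ in $r$ are $b_lw_l$, $b_iw_i$, and $b_i\sqrt\lambda$. It follows that $\|N\|\le C\|r\|$ and $|\sum_lb_lw_l|\le\sqrt{k\tau}\,\|r\|$.

In Case H the $\Delta_i$ depend only on type, and in Case R the $b_i$ do. Either way,

$$\|\Delta\|\le C\big(\sqrt\delta\,\|r\|+\tau M\big).$$

If $O$ is empty, take the inner product of (B.7) with $S^h\nu$ to finish. Otherwise we must bound $M$.

Take the inner product of (B.7) with $Sg'$, which is orthogonal to $N$ and to every lag of $\chi'$. By Lemma 1(a),

$$|m_0|\le C\delta^{-1/2}\big(\|r\|+\tau M\big).$$

Next take the inner product with $S^{h+1}\chi'/\sqrt{v'}$, for $1\le h\le K-1$. By Lemma 1(b), the term $\beta Sr'$ contributes $|\beta|\,O_\delta(\sqrt{v'})=o(\|r\|+\tau M)$. Together these estimates give

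$$|m_h|\sqrt{v'}\le C\big(\|r\|+\tau M\big),\qquad0\le h\le K-1.$$

The $c_\alpha$ are bounded and separated, so their Vandermonde matrix has a bounded inverse. Thus $M\sqrt{v'}\le C(\|r\|+\tau M)$. Since $\tau\le C\sqrt{\delta v'}$, for small $\delta$ we obtain

$$M\sqrt{v'}\le C\|r\|,\qquad\|\Delta\|\le C\sqrt\delta\,\|r\|.$$

Every term of (B.7) other than $\beta Sr'$ now has norm at most $C\|r\|$. So $|\beta|\,\|r'\|\le C\|r\|$ as well. Take the inner product of (B.7) with $S^h\nu$. The terms in $\chi'$ and $N$ vanish, and the claim follows. ∎

#### Step 4: Completing the proofs

Suppose Lemma 3 applies to a department and to every department upstream of it. Induction on $h$ gives $|\phi_h|\le C^h\sqrt\delta$ for all of them, with $C$ independent of their number. Since $S\theta=\sum_{h\ge1}\rho^{h-1}S^h\nu$ and $\sum_h\phi_h^2\le1$, for any $H$ we have

$$\frac{|\langle r,S\theta\rangle|}{\|r\|}\le\sqrt\delta\sum_{h=1}^HC^h+\rho^H\sigma_\theta.$$

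Choose $H$, and then $\delta$, so that the square of the right side is at most $\rho^2\varepsilon/2$. The distance from $S\theta$ to $r$ is at least its distance to the line through $r$. Hence

$$\kappa^2\ge\sigma_\theta^2-\rho^2\varepsilon/2. \tag{B.8}$$

This also holds trivially if $r=0$.

It remains to check $|B|\le2$. By (I), the coefficient of $S^h\eta_l$ in $r$ is $B^{h-1}b_lw_l$. In Case H, or when $O$ is empty, this holds for all $h\ge1$. Square summability then gives $|B|<1$, as $B=0$ if all the $b_l$ vanish.

In Case R the formula holds for $h\le L-1$. If the department is uninformed, Lemma 1(a) gives

$$|B|^{L-2}\sqrt\delta/C\le|\langle\xi,S^{L-2}g\rangle|\le\sigma_\theta.$$

Since $L\ge k$, this implies $|B|\le2$ for small $\tau$.

*Proof of Theorem 1.* Lemma 3 applies to department $1$, which therefore satisfies (B.8) and is uninformed. If departments $1,\dots,\ell-1$ are uninformed, Lemma 3 applies to departments $1,\dots,\ell$, so department $\ell$ satisfies (B.8). By induction, all leaders satisfy (B.8). By Lemma 2(a), all members have $\kappa_j^2\ge\sigma_\theta^2-\varepsilon$. ∎

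*Proof of Theorem 2.* Consider the fixed point of Case R. If $\lambda=\infty$, every $O$ is empty, so every department satisfies (B.8). Each leader has $V_{ll}\ge\kappa^2$, and the definition of $\lambda$ then gives $\lambda=0$, a contradiction.

So $\lambda<\infty$, and every department has $U\ge V_{ll}>\sigma_\theta^2-\rho^2\varepsilon$. Since $\sigma_\theta^2-U=\rho^2(\sigma_\theta^2-\kappa^2)$, every department is uninformed. Lemma 3 therefore applies around the whole ring, and (B.8) holds everywhere. Hence $\lambda=0$.

By Lemma 2(a), the members' constraints are slack, so this is a fixed point of $\Phi$. The same lemma extends the lower bound to the members. ∎

## Appendix C. Proofs of Propositions 1 and 2

Use bars for averages over the members of one type in a department. Suppose these members share the same $q$ and $U$. By (A.1), an observer of types $\alpha\ne\alpha'$ can form an affine combination of their actions with error

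$$\frac{\bar e_\alpha/q_\alpha-\bar e_{\alpha'}/q_{\alpha'}}{1/q_\alpha-1/q_{\alpha'}}=\frac{\rho(\bar\xi_\alpha-\bar\xi_{\alpha'})+\tau\alpha U_\alpha\bar\eta_\alpha-\tau\alpha'U_{\alpha'}\bar\eta_{\alpha'}}{\tau\alpha U_\alpha-\tau\alpha'U_{\alpha'}}. \tag{C.1}$$

*Proof of Proposition 1.* Without self-links, all members of a department share $\xi$ and $U$. The variance of (C.1) is then at most the stated bound. ∎

*Proof of Proposition 2.* Constants may now depend on $\tau$. The covariance matrix $A$ of the $\xi_i$ determines $V$ through (A.1), and best responses determine next period's $A$. This map is continuous, and its fixed points give equilibria.

Consider the positive semidefinite $A$ that are invariant under permuting same-type members within departments and satisfy

$$A_{ii}\le C_0/n_0,\qquad\|\bar\xi_\alpha-\bar\xi_{\alpha'}\|^2\le1/n_0,$$

for every node $i\neq0$ and every two types in a department. If node $0$ is present, fix $A_{00}=\sigma_\theta^2$. This set is nonempty, compact, and convex. We show that it maps into itself when $n_0$ is large.

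On this set $U_i\to1$ uniformly as $n_0$ grows. So (C.1) has variance at most $C_0/n_0$, for a constant $C_0$ that depends only on $\tau$ and $\mathcal A$. The first condition is therefore preserved.

A member of type $\alpha$ has new social error $\xi+\gamma_jz_j$, where $\xi$ is her leaders' new social error and

$$z_j=T(e_j-\bar e'_\alpha).$$

Here $\bar e'_\alpha$ is the average error of her type in the observed department. The vector $z_j$ contains the component $w_jS\eta_j$, which is orthogonal to $X$. Hence $|\gamma_j|\le\|\xi\|/\|z_j\|=O(n_0^{-1/2})$.

Both $\bar e_\alpha$ and $\bar e'_\alpha$ are within $O(n_0^{-1/2})$ of $-\nu/(1+\tau\alpha)$. So the average of $z_j$ over the type has norm $O(n_0^{-1/2})$. Each new $\bar\xi_\alpha$ is therefore within $O(1/n_0)$ of $\xi$, and the second condition is preserved for large $n_0$. Brouwer's theorem completes the proof. ∎
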